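# Optimal Exploration Scheduling for Mean Field Games with Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy regularization is expected to speed up learning in mean field games (MFGs), and exploration is expected to matter most early in the horizon. We quantify both effects for games with $T$ periods and interaction through the rewards, on general state and action spaces, without monotonicity, potential or contraction assumptions. For every temperature schedule $\lambda$, the worst-case number of rounds needed to learn an $\varepsilon$-equilibrium is $\varepsilon^{-\kappa(\lambda)/2}$, up to an additive error $(T+1)/2$ in the exponent. Here $\kappa$ is explicit and typically of order $T^2$. The lower bound holds for all randomized algorithms, and restarted fictitious play attains the upper bound. The schedule that minimizes $\kappa$ is strictly decreasing. For constant interaction strength and long horizons, it has a closed form and reduces the exponent to $3/8$ of its constant-temperature value. By contrast, any positive cross-entropy bonus makes the worst-case exponent infinite. We also treat controlled diffusions.

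## 1 Introduction

An agent in reinforcement learning must divide her effort between actions known to be good and actions that may prove better. In a game with many agents, exploration has a second role. It makes each agent less sensitive to the others, which may help the population to find an equilibrium. One would like to know how large this benefit is, and when exploration should take place.

**Entropy regularization.** Guo, Xu and Zariphopoulou [1] studied finite-horizon MFGs with two regularizers: the Shannon entropy, and an *enhanced entropy* that adds the cross-entropy with the population's policy. They solved a linear-quadratic example and observed numerically that a higher temperature gives faster convergence. They also suggested that cross-entropy should accelerate learning further.

Existing convergence guarantees need special structure. This may be a contraction, usually obtained from a high temperature [2–5], a potential or monotonicity [6–8], or a low-dimensional interaction [9]. Without regularization, computing an equilibrium is PPAD-complete even when only the rewards depend on the population [10].

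**Optimal exploration scheduling.** In [1], following [11, 12], the exploration schedule is the time-dependent variance of the optimal policy at a constant temperature. It is optimal for the regularized payoff, which says nothing about the speed of learning. We let the temperature vary over the horizon, and call a schedule optimal if it makes learning fastest for a given total amount of regularization. To compare schedules in this sense, one needs upper and lower bounds whose exponents agree in the leading constant. We know of no earlier bounds of this kind.

**Our work.**

- We identify the exponent of learning as a functional $\kappa(\lambda)/2$ of the schedule (Theorem 1).
- We minimize $\kappa$ over schedules (Theorem 2). For long horizons, linear annealing to zero turns out to be worse than a constant temperature.
- We show that cross-entropy rules out every uniform polynomial guarantee, however weak the interaction (Theorem 3).
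- For diffusions we obtain the same exponent in the low-temperature limit, and the optimal schedule in closed form (Theorem 4). With controlled volatility the exponent is infinite (Proposition 5).

**Additional related works.** Sampling from an unknown equilibrium goes back to Lipton, Markakis and Mehta [13]. The closest precedent for our upper bound is [14], which uses this idea to find smooth Nash equilibria at a cost independent of the number of actions, in time exponential in $\varepsilon^{-2}$. Our algorithm is stochastic fictitious play [15] with restarts. Its analysis adapts the cumulative relative entropy of sequential prediction [16] and the reversed entropy estimate for propagation of chaos [17]. Our lower bounds use a theorem of Chen and Teng [18], which builds on [19].

**Organization.** Section 2 sets up the game and the learning problem. Section 3 states, discusses and proves the discrete-time results. Section 4 treats diffusions.

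## 2 Mathematical Formulation

We begin in discrete time, the setting of the learning algorithm in [1].

**Controlled state process with randomized policies.** The state space $\mathcal X$ and the action space $U$ are standard Borel. The action space carries a finite measure $du$, which is counting measure when $U$ is finite. A policy $\pi$ consists of densities $\pi_t(u;x)$ for $t=1,\dots,T$. With $Z_t=(X_t,u_t)$, the dynamics are
$$X_1\sim\nu,\qquad u_t\sim\pi_t(u;X_t)\,du,\qquad X_{t+1}\sim p_t(\cdot\,;Z_t).$$
We write $P^\pi$ for the law of $(Z_1,\dots,Z_T)$ and $\mu^\pi$ for its flow of marginals.

**Game payoff with entropy regularization.** A *schedule* is a vector $\lambda\in(0,\infty)^T$. Against a flow $\mu=(\mu_t)$ of state-action distributions, the payoff is
$$J(\pi\,|\,\mu)=\mathbb E^\pi\sum_{t=1}^T\Big[r_t(Z_t,\mu_t)+\lambda_t\mathcal H_{SE}\big(\pi_t(\cdot\,;X_t)\big)\Big],\qquad \mathcal H_{SE}(q)=-\int q\ln q\,du.$$
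The rewards $r_t$ are bounded and measurable.

**Nash equilibrium (NE).** The exploitability of a policy is
$$\mathcal E(\pi)=\sup_{\pi'}J(\pi'|\mu^\pi)-J(\pi|\mu^\pi).$$
The policy is an $\varepsilon$-NE if $\mathcal E(\pi)\le\varepsilon$, and an NE if $\mathcal E(\pi)=0$.

The best response $\pi[\mu]$ to a flow $\mu$ is given by $V_{T+1}=0$ and
$$Q_t=r_t(\cdot,\mu_t)+p_tV_{t+1},\qquad V_t=\lambda_t\ln\int e^{Q_t/\lambda_t}du,\qquad \pi_t[\mu]=e^{(Q_t-V_t)/\lambda_t}.$$
Write $P[\mu]=P^{\pi[\mu]}$ and $\underline\lambda=\min_t\lambda_t$. Telescoping $V_t(X_t)$ gives the standard identity
$$J(\pi[\mu]\,|\,\mu)-J(\pi\,|\,\mu)=\sum_t\lambda_t\,\mathbb E^\pi \mathrm{KL}(\pi_t\|\pi_t[\mu])\ \ge\ \underline\lambda\,\mathrm{KL}(P^\pi\|P[\mu]).\tag{2.1}$$

**Strength of the interaction.** Fix $L_1,\dots,L_T>0$ and $M>0$. The class $\mathcal G(L,M)$ consists of the games such that, for all $t,z,n$ and all distributions $\mu,\mu'$,
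$$|r_t(z,\mu)-r_t(z,\mu')|\le M\|\mu-\mu'\|_1,\tag{A1}$$
$$\big(\mathbb E|r_t(z,\widehat\mu^n)-r_t(z,\mu)|^2\big)^{1/2}\le \frac{L_t}{\sqrt n}+\frac Mn .\tag{A2}$$
Here $\widehat\mu^n$ is the empirical measure of $n$ independent samples from $\mu$. Thus $L_t$ measures the error made in replacing $n$ agents by their mean field.

The class contains the rewards $r^0_t(z)+\int K_t(z,z')\mu(dz')$ with $|K_t|\le L_t\le M$. For suitable $M$ it also contains every reward whose first linear functional derivative is bounded by $L_t$ and whose second is bounded. Indeed, the variance is then at most $L_t^2/n$ by bounded differences, and the bias is $O(1/n)$, as in [20].

**Observable quantities.** In one *round*, the learner submits a mean field flow $\mu$ and is shown the single-agent problem with rewards $r_t(\cdot,\mu_t)$. A round corresponds to one outer iteration of the algorithm in [1], with the inner loop solved exactly.

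Consider randomized algorithms that always return an $\varepsilon$-NE. Let $\mathsf R(\varepsilon)$ be the least expected number of rounds that such an algorithm can guarantee over $\mathcal G(L,M)$. The *learning exponent* is
$$\mathsf e(\lambda)=\sup_M\ \limsup_{\varepsilon\to0}\frac{\ln(1+\mathsf R(\varepsilon))}{\ln(1/\varepsilon)}.$$

## 3 The Cost of Learning with Shannon Entropy and Enhanced Entropy

### 3.1 Game with Shannon Entropy

Call an array $(a_{ts})_{s\le t}$ *admissible* if $a_{ts}\ge0$ and $\sum_{s\le t}a_{ts}^2\le1$ for every $t$. Define
$$\kappa(\lambda)=\max_{a\text{ admissible}}\ \sum_{s=1}^T\frac{\beta_s^2}{\lambda_s^2},\qquad \beta_s=\sum_{t\ge s}L_ta_{ts}.\tag{3.1}$$
For a constant schedule, $\kappa=(\sum_tL_t)^2/\lambda^2$. The upper bound is Minkowski's inequality, and $a_{t1}=1$ attains it.

> **Algorithm 1 (restarted fictitious play).** Put $N=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil$ and fix any flow $\widehat\mu^0$. A *trial* consists of two steps.
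>
> 1. For $n=1,\dots,N$, draw one trajectory $Z^n$ under $\pi[\widehat\mu^{n-1}]$, and set $\widehat\mu^n_t=\frac1n\sum_{j\le n}\delta_{Z^j_t}$.
> 2. Set $\pi=\pi[\widehat\mu^N]$ and compute $\mathcal E(\pi)$.
>
> Repeat independent trials until $\mathcal E(\pi)\le\varepsilon$, and return $\pi$.

**Theorem 1 (the learning exponent).** *Let $\lambda$ be any schedule and $\kappa=\kappa(\lambda)$.*

*(a) Every game in $\mathcal G(L,M)$ has an NE. There is $c>0$, depending only on $T,\lambda,L,M$, such that for every NE $\pi^*$ and every $\varepsilon\le c$, the policy $\pi$ produced by one trial satisfies*
$$\mathbb P\Big(\mathcal E(\pi)+\mathrm{KL}(P^{\pi^*}\|P^\pi)\le\varepsilon\Big)\ge cN^{-\kappa/2}.$$
*In particular, $\mathsf R(\varepsilon)=O(N^{1+\kappa/2})$.*

*(b) If $\kappa>T+1$ and $M$ is large enough, then $\mathsf R(\varepsilon)=\Omega(\varepsilon^{-(\kappa-T-1)/2})$. This holds already on fixed finite spaces with known deterministic dynamics.*

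*Consequently,*
$$\frac{\kappa(\lambda)-T-1}{2}\le\mathsf e(\lambda)\le\frac{\kappa(\lambda)}2+1.$$

We next minimize $\kappa$ for a given mean temperature $\bar\lambda=\frac1T\sum_t\lambda_t$. This is the natural budget: for finite $U$, a regularized NE is a $(T\bar\lambda\ln|U|)$-NE of the unregularized game. Let
$$S(x)=\frac12+\sin\Big(\frac13\arcsin(1-2x)\Big),\qquad 0\le x\le1.$$
This function decreases from $1$ to $0$ and solves $3S^2-2S^3=1-x$.

**Theorem 2 (the optimal schedule).**

*(a) There is a unique schedule $\lambda^*$ such that, with $\lambda^*_{T+1}=0$,*
$$(\lambda^*_t)^2-(\lambda^*_{t+1})^2=L_t\Big(\sum_{s\le t}\frac1{\lambda^*_s}\Big)^{-1/2},\qquad t=1,\dots,T.\tag{3.2}$$
*For every $\bar\lambda$, the unique minimizer of $\kappa$ is a multiple of $\lambda^*$. It is therefore strictly decreasing, whatever the $L_t$.*

*(b) If $L_t\equiv L$, the schedule $\lambda^\circ_t=\frac{2T\bar\lambda}{T+1}S\big(\frac{t-1}T\big)$ has mean $\bar\lambda$, and*
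$$\frac38\Big(\frac{LT}{\bar\lambda}\Big)^2\le\min\kappa\le\kappa(\lambda^\circ)\le\frac38\Big(\frac{L(T+1)}{\bar\lambda}\Big)^2 .$$

### 3.2 Game with Enhanced Entropy

Now take finite spaces and strictly positive policies. Following [1], the mean field information also includes the population's policy $\alpha$, and the agent receives a cross-entropy bonus with weight $\lambda_{CE}>0$. This adds $-\lambda_{CE}\ell_t(u_t)$ to her reward, where
$$\ell_t(u)=\int\ln\alpha_t(u;x)\,\mu_t(dx).$$
Exploitability is evaluated at $(\mu,\alpha)=(\mu^\pi,\pi)$. Let $\mathsf R_{EE}(\varepsilon)$ be the corresponding number of rounds.

**Theorem 3 (cross-entropy).** *Let $T\ge2$. For every schedule $\lambda$, every $\lambda_{CE}>0$, and all positive $L_t$ and $M$, however small,*
$$\lim_{\varepsilon\to0}\frac{\ln\mathsf R_{EE}(\varepsilon)}{\ln(1/\varepsilon)}=\infty.$$

### 3.3 Discussion

For $L_t\equiv L$, fixed $L/\bar\lambda$ and $T\to\infty$, the exponents compare as follows.

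| Regularization | $\mathsf e(\lambda)\big/(LT/\bar\lambda)^2$ |
|---|---|
| Shannon entropy, schedule $\lambda^\circ$ | $\to 3/16$, the least possible |
| Shannon entropy, constant schedule | $\to 1/2$ |
| Shannon entropy, $\lambda_t\propto T+1-t$ | $\sim(\ln T)/16$ |
| Enhanced entropy, any schedule | $\infty$ |

- **Meaning of $\kappa$.** Equilibria whose laws are more than $2\sqrt{2\varepsilon}$ apart in $\|\cdot\|_1$ give disjoint events in Theorem 1(a). Hence the set of equilibrium laws has upper box dimension at most $\kappa$. The construction for part (b), with $\psi=0$, has a cube of equilibria of dimension at least $\kappa-T$.
- **Effect of cross-entropy.** The bonus couples the agents through their private rewards, whose size is not controlled by $L$ or $M$. In Theorem 3, larger exponents use larger private rewards. The proof also shows that cross-entropy can create many equilibria in a problem with no interaction at all. So the acceleration suggested in [1] for the linear-quadratic model does not extend to general games.
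- **Scope.** The results concern the worst case and count outer iterations only. Smaller classes, such as pairwise interactions, may admit faster algorithms. Population-dependent transitions are not covered by the upper bound. We do not close the additive gap in Theorem 1.

### 3.4 Derivations and Proofs of Main Results

#### Upper bound

Here $C$ depends only on $T,\lambda,L,M$. The idea is to compare a trial with independent sampling from an equilibrium.

**Existence.** Let $P^0$ be the trajectory law of the uniform policy. For a given game, the densities $dP[\mu]/dP^0$ lie in a fixed ball of $L^2(P^0)$. The probability densities in this ball form a convex, weakly compact, metrizable set.

If $P_j\to P$ weakly in this set, then $P_j^{\otimes n}\to P^{\otimes n}$ weakly, so $\mathbb E\,r_t(z,\widehat\mu^n)$ converges for each $n$. By (A2), the frozen rewards converge pointwise. By dominated convergence, so do the best responses. The Schauder–Tychonoff theorem now gives an NE.

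Fix an NE with law $P^*$ and flow $\mu^*$. By (2.1), we may take its policy to be $\pi^*=\pi[\mu^*]$.

**Lemma A.** *Let $\widehat\mu$ be the empirical flow of $n$ independent trajectories drawn from $P^*$. Then*
$$\mathbb E\,\mathrm{KL}(P^*\|P[\widehat\mu])\le\frac{\kappa}{2n}+\frac C{n^{3/2}},\qquad \mathbb E\,\mathcal E(\pi[\widehat\mu])\le\frac Cn.$$

*Proof.* Write $\pi=\pi[\widehat\mu]$, and let $Z\sim P^*$ be independent of the sample. Norms $\|\cdot\|_p$ with $p=2,4$ are taken over both $Z$ and the sample. Put $\Delta_t=r_t(Z_t,\widehat\mu_t)-r_t(Z_t,\mu^*_t)$. By (A1), (A2) and McDiarmid's inequality,
$$|\Delta_t|\le2M,\qquad\|\Delta_t\|_2\le L_tn^{-1/2}+M/n,\qquad\|\Delta_t\|_4\le Cn^{-1/2}.$$

**Step 1 (linearizing the best response).** Let $q_t=Q_t-Q^*_t$ and $v_t=V_t-V_t^*$. Both are bounded by $2TM$, and
$$q_t=\Delta_t+p_tv_{t+1},\qquad v_t=\lambda_t\ln\int e^{q_t/\lambda_t}\pi_t^*\,du.$$
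Put $\bar q_t=\int q_t\pi^*_t\,du$, $A_t=q_t-\bar q_t$ and $d_t=v_t-\bar q_t$. Then
$$0\le\frac{d_t}{\lambda_t}=\mathrm{KL}(\pi_t^*\|\pi_t)=\ln\int e^{A_t/\lambda_t}\pi^*_t\,du\le\int\Big(\frac{A_t^2}{2\lambda_t^2}+C|A_t|^3\Big)\pi_t^*\,du.\tag{3.3}$$
Since $A_t$ is bounded, $\|v_t\|_4\le C\|q_t\|_4$ and $\|d_t\|_2\le C\|q_t\|_4^2$. Backward induction gives $\|q_t\|_4\le Cn^{-1/2}$ and $\|d_t\|_2\le C/n$.

**Step 2 (orthogonality).** Let $\mathcal F_s$ be generated by the sample and $Z_1,\dots,Z_s$. Let $\mathcal F_s^-$ be generated by the sample and $Z_1,\dots,Z_{s-1},X_s$. The operators
$$\Pi_s=\mathbb E[\,\cdot\,|\mathcal F_s]-\mathbb E[\,\cdot\,|\mathcal F^-_s]$$
are mutually orthogonal projections. Iterating the recursion for $q_s$ gives
$$A_s=\Pi_s\Big(\sum_{t\ge s}\Delta_t+\sum_{t>s}d_t\Big).$$
The array $a_{ts}=\|\Pi_s\Delta_t\|_2/\|\Delta_t\|_2$, with $0/0=0$, is admissible by Bessel's inequality. For this array, $\|A_s\|_2\le\beta_sn^{-1/2}+C/n$. Taking expectations in (3.3) and summing over the periods proves the first bound.

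**Step 3 (exploitability).** Fix the sample, and put $D=\sum_t[r_t(Z_t,\mu^\pi_t)-r_t(Z_t,\widehat\mu_t)]$. By (2.1) and the Gibbs variational principle,
$$\mathcal E(\pi)\le\sup_{P'}\big\{\mathbb E^{P'}D-\mathbb E^\pi D-\underline\lambda\,\mathrm{KL}(P'\|P^\pi)\big\}=\underline\lambda\ln\mathbb E^\pi e^{(D-\mathbb E^\pi D)/\underline\lambda}\le C\,\mathbb E^\pi D^2.$$
With $\Xi=\sum_t|\Delta_t|$, we have $|D|\le TM\|P^\pi-P^*\|_1+\Xi$ and
$$\mathbb E^\pi\Xi^2\le2\,\mathbb E^{P^*}\Xi^2+2\sup\Xi^2\int\big(\sqrt{dP^\pi}-\sqrt{dP^*}\big)^2.$$
Both the last integral and $\frac12\|P^\pi-P^*\|_1^2$ are at most $\mathrm{KL}(P^*\|P^\pi)$. Averaging over the sample proves the second bound. ∎

**Proof of Theorem 1(a).** Let $\mathbf Q$ be the law of the trajectories $(Z^1,\dots,Z^N)$ in a trial, and let $\mathbf P=(P^*)^{\otimes N}$. Under $\mathbf P$ the trajectories are independent, so the chain rule and Lemma A give
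$$\mathrm{KL}(\mathbf P\|\mathbf Q)=\sum_{n=0}^{N-1}\mathbb E^{\mathbf P}\,\mathrm{KL}(P^*\|P[\widehat\mu^n])\le\frac\kappa2\ln N+C.$$
The term $n=0$ is at most $4TM/\underline\lambda$ by (2.1).

Let $E$ be the event in the theorem. By Lemma A and Markov's inequality, $\mathbf P(E)\ge1-C/\ln(1/\varepsilon)$. The data processing inequality gives
$$\mathbf P(E)\ln\frac1{\mathbf Q(E)}\le\mathrm{KL}(\mathbf P\|\mathbf Q)+\ln2.$$
Since $\ln N\le2\ln(1/\varepsilon)$ for small $\varepsilon$, it follows that $\ln(1/\mathbf Q(E))\le\frac\kappa2\ln N+C$. Each trial uses $N+2$ rounds. ∎

#### Lower bound

Call $f:\{1,\dots,n\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ a *discrete Brouwer function* if $x+f(x)$ always lies in the grid, and $f$ never takes opposite nonzero values at points at $\ell_\infty$-distance one. Chen and Teng [18, Theorem 2.2] proved the following. For fixed $k\ge2$, every randomized algorithm needs $\Omega(n^{k-1})$ expected queries, in the worst case, to find a zero of such a function.

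**Lemma B.** *Fix $k\ge2$ and $\rho\in(0,1)$. For every small $\delta>0$ there is a family of $\rho$-Lipschitz maps $\psi:\mathbb R^k\to[-\rho,\rho]^k$ such that $m_i\psi_i(m)\le0$ whenever $|m_i|\ge\rho$. Finding $m$ with $|\psi(m)|_\infty\le\delta$ takes $\Omega(\delta^{-(k-1)})$ expected evaluations in the worst case over this family.*

*Proof.* Scale the grid to $[-\rho,\rho]^k$. Interpolate $f$ multilinearly, and extend the interpolant $\tilde f$ to $\mathbb R^k$ by projecting onto the cube. Put $\psi=c\tilde f/n$, with $c=c(k,\rho)$ small. The sign condition follows from the boundary condition on $f$.

In a cell with no zero of $f$, no two vertex values cancel. Hence $|\tilde f|_1=1$ and $|\psi|_\infty\ge c/(kn)$ there. Take $n=\lfloor c/(2k\delta)\rfloor$. A solution $m$ then locates a cell containing a zero of $f$, and each evaluation of $\psi$ costs at most $2^k$ queries to $f$. ∎

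If a function $\Gamma$ vanishes on $[-\rho,\rho]$ and satisfies $x\Gamma(x)\ge0$, the sign condition gives
$$|\psi_i(m)|\le|\Gamma(m_i)-\psi_i(m)|.\tag{3.4}$$

**Proof of Theorem 1(b).** We build a game with about $\kappa$ directions in which the best response reproduces the mean field, and hide $\psi$ in these directions.

**Step 1 (allocating the directions).** Take an optimal array in (3.1). Let $k_s$ be the largest integer strictly below $\beta_s^2/\lambda_s^2$, with $k_s=0$ if $\beta_s=0$. Then $k=\sum_sk_s\ge\kappa-T>1$. Partition $\{1,\dots,k\}$ into blocks $B_s$ of size $k_s$. For $i\in B_s$, put
$$c_{ti}=\lambda_sL_ta_{ts}/\beta_s\quad(t\ge s),\qquad c_{ti}=0\quad(t<s).$$
For some $\vartheta<1$,
$$\sum_tc_{ti}=\lambda_s\quad(i\in B_s),\qquad\sum_ic_{ti}^2\le\vartheta^2L_t^2.\tag{3.5}$$

**Step 2 (the game).** Let $\mathcal X=U=\{\pm1\}^k$, with a fixed initial state. In period $t$, the coordinates of the state in $B_t$ are overwritten by those of the action. Call the result $y_t(z)$, and let $Y=y_T(Z_T)$. Let $m_t(\mu)$ and $\Sigma_t(\mu)$ be the mean and covariance of $y_t$ under $\mu$.

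Choose $\eta>0$ with $\vartheta\sqrt{1+2\eta}<1$. Choose a Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1+\eta]$ and to $0$ beyond $1+2\eta$. For small $\rho$, let $\varphi$ be smooth and odd, with $\varphi(x)=x$ on $[-\rho,\rho]$, $0\le\varphi'\le1$ and $|\varphi|\le2\rho$. For $i\in B_s$, put
$$\Phi_i(m)=\varphi(m_i)+\psi_i(m),\qquad R_i(m)=\lambda_s\big(\operatorname{artanh}\Phi_i(m)-\varphi(m_i)\big).$$
With $\|\cdot\|$ the operator norm, define
$$r_t(z,\mu)=\chi(\|\Sigma_t(\mu)\|)\,F_t\big(y_t(z),m_t(\mu)\big),\qquad F_t(y,m)=\sum_iy_i\big(c_{ti}\varphi(m_i)+\mathbf 1_{\{t=T\}}R_i(m)\big).$$

**Step 3 (checking the assumptions).** In this step $C$ is independent of $\rho$ and $\psi$. We have $|F_t|\le C\rho$, and $R_i$ is $C\rho$-Lipschitz. Condition (A1) is clear.

For (A2), let hats denote empirical quantities, and split the error as
$$(\widehat\chi-\chi)F_t(y,\widehat m)+\chi\,\big(F_t(y,\widehat m)-F_t(y,m)\big).$$
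The first term and the contribution of $R$ have $L^2$ norm at most $C\rho/\sqrt n$. The rest vanishes unless $\|\Sigma_t(\mu)\|\le1+2\eta$. In that case its linear part is $\chi\sum_iy_ic_{ti}\varphi'(m_i)(\widehat m_i-m_i)$. By (3.5), this has $L^2$ norm at most $\vartheta\sqrt{1+2\eta}\,L_t/\sqrt n$. The Taylor remainder has $L^2$ norm $O_\rho(1/n)$. So (A2) holds for small $\rho$ and large $M$, uniformly in $\psi$.

**Step 4 (decoding an equilibrium).** Let $\pi$ be an $\varepsilon$-NE and $m=\mathbb E^\pi Y$. Against the flow $\mu^\pi$, the total reward has the form $\sum_ih_iY_i$. Under the best response, the $Y_i$ are therefore independent, with means $\tanh(h_i/\lambda_s)$ for $i\in B_s$. In particular, all the covariances $\Sigma_t$ of the best response have norm at most one.

By (2.1) and Pinsker's inequality, $\|P^\pi-P[\mu^\pi]\|_1=O(\sqrt\varepsilon)$. So for small $\varepsilon$, every cutoff equals $1$ along $\mu^\pi$. By (3.5), $h_i=\lambda_s\operatorname{artanh}\Phi_i(m)$, and hence
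$$m_i=\Phi_i(m)+O(\sqrt\varepsilon).$$
Now (3.4), with $\Gamma(x)=x-\varphi(x)$, gives $|\psi(m)|_\infty=O(\sqrt\varepsilon)$, uniformly in $\psi$.

A round can be simulated with one evaluation of $\psi$. Lemma B, with $\delta$ a multiple of $\sqrt\varepsilon$, gives $\mathsf R(\varepsilon)=\Omega(\varepsilon^{-(k-1)/2})$. ∎

#### The optimal schedule

**Proof of Theorem 2.** For a strictly decreasing schedule, put $w_t=\lambda_t^2-\lambda_{t+1}^2$, with $\lambda_{T+1}=0$. Since $\sum_{t\ge s}w_t=\lambda_s^2$, the Cauchy–Schwarz inequality gives $\beta_s^2\le\lambda_s^2\sum_{t\ge s}L_t^2a_{ts}^2/w_t$. Hence
$$\kappa(\lambda)\le\sum_tL_t^2/w_t.\tag{3.6}$$
Equality holds if $L_t/w_t$ is nondecreasing. To see this, write $(L_t/w_t)^2=\sum_{s\le t}\gamma_s^2$ with $\gamma_s\ge0$, and take $a_{ts}=\gamma_sw_t/L_t$. This gives $\beta_s=\gamma_s\lambda_s^2$.

On the other hand, Hölder's inequality gives, for every schedule and every admissible array,
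$$\kappa(\lambda)\ge\Big(\sum_s\beta_s^{2/3}\Big)^3\Big/\Big(\sum_s\lambda_s\Big)^2.\tag{3.7}$$
Equality requires $\lambda_s\propto\beta_s^{2/3}$.

(a) The function $\sum_tL_t^2/w_t+2\sum_s(\sum_{t\ge s}w_t)^{1/2}$ attains its minimum on $(0,\infty)^T$. Its first-order conditions are (3.2), so a solution exists.

For any solution $\lambda^*$, equality holds in (3.6) with $\gamma_s^2=1/\lambda^*_s$. Thus $\beta_s^{2/3}=\lambda_s^*$ and $\kappa(\lambda^*)=\sum_s\lambda_s^*$. By (3.7) and homogeneity, the minimizers are exactly the multiples of $\lambda^*$. The two sides of (3.2) scale differently, so the solution is unique.

(b) We use the identities
$$S(x)+S(1-x)=1,\qquad-(S^2)'=\frac1{3(1-S)},\qquad\int_0^x\frac{ds}{S(s)}=3(1-S(x))^2.\tag{3.8}$$
The first gives $\int_0^1S=\frac12$ and $\sum_tS(\frac{t-1}T)=\frac{T+1}2$.

Let $I_t=[\frac{t-1}T,\frac tT]$. For the schedule $\lambda_t=S(\frac{t-1}T)$, Cauchy–Schwarz gives $1/w_t\le T^2\int_{I_t}3(1-S)$. So $\kappa\le\frac32L^2T^2$ by (3.6). Rescaling proves the upper bound.

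For the lower bound, put
$$a(t,s)=\frac{\mathbf 1_{\{s<t\}}}{\sqrt{3S(s)}\,(1-S(t))}.$$
By (3.8), $\int a(t,s)^2ds=1$ and $\int a(t,s)\,dt=\sqrt3\,S(s)^{3/2}$. The array $a_{ts}=T^{3/2}\iint_{I_t\times I_s}a$ is admissible by Cauchy–Schwarz. It has $\beta_s=\sqrt3\,LT^{3/2}\int_{I_s}S^{3/2}$. Jensen's inequality gives $\sum_s\beta_s^{2/3}\ge\frac12\,3^{1/3}L^{2/3}T^{4/3}$, and (3.7) concludes. ∎

The linear schedule also gives equality in (3.6), with
$$\kappa=\frac{L^2(T+1)^2}{4\bar\lambda^2}\sum_{j=1}^T\frac1{2j-1}.$$
This yields the third row of the table.

#### Cross-entropy

**Proof of Theorem 3.** Fix $k\ge2$. We may assume $T=2$, by giving any earlier periods a single state and zero reward. Put $\tilde\lambda=\lambda_1+\lambda_{CE}$ and $\theta=\lambda_{CE}/(\lambda_2+\lambda_{CE})$.

**Step 1 (a scalar building block).** Let $\xi$ equal $-K$ with probability $\frac23$, and $2K+3\bar\xi$ with probability $\frac13$. Its mean is $\bar\xi$. Define the odd function
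$$G(x)=\frac{\lambda_2}{2\tilde\lambda}\,\mathbb E\big[\ln\cosh(\xi-\theta\bar\xi x)-\ln\cosh(\xi+\theta\bar\xi x)\big].$$
As $K\to\infty$, we have $G'(0)\to\lambda_2\theta\bar\xi/(3\tilde\lambda)$ and $G'''\to0$ on $[-1,1]$, uniformly for bounded $\bar\xi$. By the intermediate value theorem, we can fix $K$ and $\bar\xi$ with $G'(0)=1$ and $|G'''|\le1$ on $[-1,1]$. Then $\Gamma_0=\operatorname{artanh}-G$ is nondecreasing on $(-1,1)$, and $\Gamma_0'(0)=0$.

**Step 2 (the game).** Period 1 has a single state and zero reward. The agent chooses $y\in\{\pm1\}^k$ and moves to $x=(y,\xi_1,\dots,\xi_k)$, where the $\xi_i$ are independent copies of $\xi$. She then chooses $u\in\{\pm1\}^k$ and receives
$$r_2=\lambda_2\sum_i\xi_iy_iu_i+\tilde\lambda\,y\cdot\Psi(m),\qquad\Psi_i(m)=\Gamma_0([m_i]_\rho)+\psi_i(m).$$
Here $m=\int y\,d\mu_2$, and $[\cdot]_\rho$ is the projection onto $[-\rho,\rho]$. The map $\Psi$ is $O(\rho)$-Lipschitz, so the game lies in $\mathcal G(L,M)$ for small $\rho$.

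**Step 3 (identifying the bonus).** Let $\pi$ be an $\varepsilon$-NE, and let $\tilde\pi$ be the best response to it. Then
$$\lambda_t\ln\tilde\pi_t(u;x)=F_t(x,u)-\lambda_{CE}\ell_t(u)-V_t(x),\qquad F_2=r_2,\quad F_1=p_1V_2.\tag{3.9}$$
The oscillation of $V_2$ is at most that of $r_2$. So both $F_t$ have bounded oscillation, whatever $\ell_2$ is.

Suppose that every state of period $t$ has probability bounded below, uniformly in $\varepsilon$ and $\psi$. Then (2.1) gives $\pi_t-\tilde\pi_t=O(\sqrt\varepsilon)$ in every state. Let $u_0$ minimize $\ell_t$. By (3.9), $\tilde\pi_t(u_0;x)$ is bounded below for all $x$. For small $\varepsilon$, so is $\pi_t(u_0;x)$, and therefore so is $\ell_t(u_0)$.

Since $\ell_t\le0$, the function $\ell_t$ is bounded. Thus $\tilde\pi_t$ is bounded below, and $\ln\pi_t=\ln\tilde\pi_t+O(\sqrt\varepsilon)$. Averaging (3.9) over $x$ yields
$$(\lambda_t+\lambda_{CE})\,\ell_t(u)=\int F_t(x,u)\,\mu_t(dx)+\text{const}+O(\sqrt\varepsilon).\tag{3.10}$$
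This argument applies in period 1. It shows that $\pi_1$ is bounded below, so it applies in period 2 as well.

**Step 4 (decoding).** By (3.10), $\lambda_{CE}\ell_2(u)=\theta\lambda_2\bar\xi\,m\cdot u$, up to a constant and an error $O(\sqrt\varepsilon)$. To the same accuracy,
$$V_2(x)=\lambda_2\sum_i\ln\cosh(\xi_iy_i-\theta\bar\xi m_i)+\tilde\lambda\,y\cdot\Psi(m),\qquad F_1(y)=\tilde\lambda\sum_iy_i\big(G(m_i)+\Psi_i(m)\big).$$
Since $\ell_1=\ln\pi_1$, equation (3.10) for $t=1$ gives
$$m_i=\tanh\big(G(m_i)+\Psi_i(m)\big)+O(\sqrt\varepsilon).$$
The argument of $\tanh$ is bounded, so $\Gamma_0(m_i)-\Gamma_0([m_i]_\rho)-\psi_i(m)=O(\sqrt\varepsilon)$. By (3.4) and Lemma B, $\mathsf R_{EE}(\varepsilon)=\Omega(\varepsilon^{-(k-1)/2})$. As $k$ is arbitrary, the theorem follows. ∎

If instead $\Psi=0$ and $G'(0)>1$, the equation $x=\tanh G(x)$ has at least three solutions. The rewards then do not depend on the population, yet the enhanced game has at least $3^k$ equilibria.

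## 4 Controlled Diffusions

### 4.1 Set-up

We use the relaxed controls of [1, 11] in the weak formulation [21]. Under a reference law $P^0$, let $dX_s=\sigma(s,X_s)dW_s$ on $[0,T]$, in any dimension. The coefficient $\sigma$ is bounded, measurable and Lipschitz in $x$, and the filtration is generated by $X_0$ and $W$. A progressively measurable policy changes the law by Girsanov's theorem, so that
$$dX_s=\sigma(s,X_s)\Big(\int b(s,X_s,u)\pi_s(u)\,du\,ds+dW^\pi_s\Big),\qquad|b|\le1.$$
The payoff is
$$\mathbb E^\pi\Big[\int_0^T\Big(\int f(s,X_s,u)\pi_s(u)\,du+r(s,X_s,\mu_s)+\lambda(s)\mathcal H_{SE}(\pi_s)\Big)ds+g(X_T,\mu_T)\Big].$$
Here $\mu_s$ is the state distribution, and $b,f,r,g$ are bounded and measurable. The rewards $r$ and $g$ satisfy (A1) and (A2), with strengths $L>0$ and $\bar L>0$ respectively. Schedules are positive and Hölder continuous. Rounds and $\mathsf e(\lambda)$ are defined as before.

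With $\Lambda(dt)=L\,dt+\bar L\,\delta_T(dt)$, put
$$\kappa(\lambda)=\sup\Big\{\int_0^T\frac1{\lambda(s)^2}\Big(\int_{[s,T]}a(t,s)\Lambda(dt)\Big)^2ds\ :\ a\ge0,\ \int_0^ta(t,s)^2ds\le1\ \text{for all } t\Big\}.$$

### 4.2 Results

**Theorem 4.** *(a) Theorem 1(a) holds in this model. Moreover,*
$$\lim_{\tau\to0}\tau^2\,\mathsf e(\tau\lambda)=\kappa(\lambda)/2.$$

*(b) Among schedules with a given integral, the unique minimizer of $\kappa$ is proportional to $S(s/T')$. Here $T'$ and $v\in(0,1)$ are determined by*
$$T'=\frac T{(1-v)^2(1+2v)},\qquad\frac{3v^2}{(1-v)(1+2v)}=\frac{\bar L}{LT}.$$

The formulation of [1] also allows the volatility $\big(\int\sigma^2(s,X_s,u)\pi_s(u)du\big)^{1/2}$. No uniform bound survives in that generality.

**Proposition 5.** *If the volatility may be controlled, then $\mathsf e(\lambda)=\infty$ for every schedule and all $L,\bar L>0$.*

### 4.3 Proofs

**Proof of Theorem 4(a), upper bound.** Let $H(s,x,\zeta)=\lambda(s)\ln\int e^{(f+\zeta\cdot b)/\lambda(s)}du$. This function is convex and $1$-Lipschitz in $\zeta$, with Hessian at most $1/\lambda(s)$. Given $\mu$, solve the Lipschitz backward equation
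$$Y_t=g(X_T,\mu_T)+\int_t^T\big(H(s,X_s,\zeta_s)+r(s,X_s,\mu_s)\big)ds-\int_t^T\zeta_s\,dW_s.$$
The policy $\pi_s[\mu]\propto e^{(f+\zeta_s\cdot b)/\lambda(s)}$ has Girsanov drift $\nabla H(\zeta_s)$. Taking expectations under $P^\pi$ gives the identity in (2.1). The inequality in (2.1) follows from Girsanov's formula and Pinsker's bound $\frac12|\int b\,(\pi-\pi')\,du|^2\le\mathrm{KL}(\pi\|\pi')$.

We now prove the first bound of Lemma A. Let $\Delta_s$ and $\bar\Delta$ be the sampling errors in $r$ and $g$. Put $A=\zeta-\zeta^*$ and $d=H(\zeta)-H(\zeta^*)-\nabla H(\zeta^*)\cdot A$. With $W^*$ the Brownian motion under $P^*$,
$$Y_t-Y_t^*=\bar\Delta+\int_t^T(\Delta_s+d_s)\,ds-\int_t^TA_s\,dW^*_s,\qquad0\le d_s\le\min\Big(2|A_s|,\frac{|A_s|^2}{2\lambda(s)}\Big).$$
The $L^4$ a priori estimate for Lipschitz backward equations [22] gives
$$\mathbb E\Big(\int_0^T|A_s|^2ds\Big)^2\le C\,\mathbb E\Big(|\bar\Delta|+\int_0^T|\Delta_s|\,ds\Big)^4\le\frac C{n^2}.\tag{4.1}$$
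Hence $\|\int_0^Td_s\,ds\|_2\le C/n$.

So, up to an error of $L^2$ norm $C/n$, the process $A$ is the martingale integrand of $\bar\Delta+\int_0^T\Delta_t\,dt$. Let $a(t,s)$ be the $L^2$ norm of the integrand of $\Delta_t$ at time $s$, divided by $\|\Delta_t\|_2$. For $t=T$, use $\bar\Delta$. This kernel is admissible by Itô's isometry, and therefore
$$\mathbb E\,\mathrm{KL}(P^*\|P[\widehat\mu])\le\frac12\,\mathbb E\int_0^T\frac{|A_s|^2}{\lambda(s)^2}\,ds\le\frac\kappa{2n}+\frac C{n^{3/2}}.$$

Step 3 of Lemma A and the change of measure are unchanged. So is the existence argument. Bounded drifts give densities bounded in $L^2(P^0)$, and the first inequality in (4.1) gives continuity of the best response.

**Proof of Theorem 4(a), lower bound.** Divide $[0,T]$ into $n$ equal cells. Treat each cell as a period with strength $LT/n$, and with temperature $\lambda_j$ equal to the maximum of $\tau\lambda$ on the cell. Treat the terminal time as one more period, with strength $\bar L$.

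Average a nearly optimal kernel over the products of cells strictly below the diagonal, average its terminal row over the cells, and multiply by $\sqrt{T/n}$. This gives an admissible array with zero diagonal. The averages converge in $L^2$ as $n\to\infty$. So for any $\kappa'<\kappa(\lambda)$ there is an $n$, independent of $\tau$, for which Step 1 of the proof of Theorem 1(b) yields $k\ge\tau^{-2}\kappa'-n$ directions.

Divide cell $j$ into intervals $I_i$, $i\in B_j$. Take $U=\{\pm1\}$, $b=u$, $f=0$, $X_0=0\in\mathbb R^k$ and a scalar $W$. Let $\sigma=e_i$ on $I_i$ and $\sigma=0$ elsewhere, and put $y_i=\operatorname{sign}X^i_T$. For a total reward $\sum_ih_iy_i$, the control problem splits over the intervals. Under the best response the $y_i$ are independent, with means $\phi_i(h_i)$, where $\phi_i(0)=0$.

Let $\eta$ be the martingale integrand of $y_i$ under $P^0$. We claim that, as $h,h'\to0$,
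$$\frac{\phi_i(h')-\phi_i(h)}{h'-h}\longrightarrow\phi_i'(0)=\mathbb E^0\int_{I_i}\frac{\eta_s^2}{\tau\lambda(s)}\,ds\ge\frac1{\lambda_j}.\tag{4.2}$$
Let $P^h$ be the optimal law for the reward $hy_i$, and let $\eta^h$ be the integrand of $y_i$ under $P^h$. Then
$$\phi_i(h')-\phi_i(h)=\mathbb E^{h'}\int_{I_i}\eta^h_s\big(H'(\zeta_s^{h'})-H'(\zeta^h_s)\big)ds,\qquad\zeta^{h'}-\zeta^h=(h'-h)\tilde\eta.$$
Here $\tilde\eta$ is the integrand of $y_i$ under the drift given by the divided difference of $H$ between $\zeta^h$ and $\zeta^{h'}$.

All these drifts are bounded by $1$ and tend to $0$ in measure. So their densities tend to $1$ in every $L^p$. By the $L^p$ estimates of [22], both $\eta^h$ and $\tilde\eta$ tend to $\eta$ in $L^p(P^0;L^2(ds))$. The divided difference of $H'$ is bounded and tends to $1/(\tau\lambda)$ in measure. This proves the limit in (4.2). The inequality holds because $\mathbb E^0\int\eta_s^2\,ds=1$.

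By (4.2), $\phi_i$ is invertible near $0$. The map $x\mapsto\phi_i^{-1}(x)-x/\phi_i'(0)$ has Lipschitz constant $o(1)$ on $[-3\rho,3\rho]$ as $\rho\to0$. Modify Step 2 of the proof of Theorem 1(b) as follows.

- Multiply $c_{ti}$ by $1/(\lambda_j\phi_i'(0))\le1$.
- Take $R_i(m)=\phi_i^{-1}(\Phi_i(m))-\varphi(m_i)/\phi_i'(0)$.
- Let $y_t$ contain the signs determined before period $t$, and zeros elsewhere.
- Pay the reward of each cell at a uniform rate, and pay the last reward as $g$.

Steps 3 and 4 then apply, with $o(1)$ in place of $C\rho$. Only $g$ involves $\psi$, so a round still evaluates $\psi$ at one point. Hence $\mathsf e(\tau\lambda)\ge(k-1)/2$. Let $\tau\to0$, and then $\kappa'\to\kappa(\lambda)$.

**Proof of Theorem 4(b).** Let $\lambda(s)=S(s/T')$, so that $\lambda(T)=v$. Put $w=-d(\lambda^2)+v^2\delta_T$, so that $w([s,T])=\lambda(s)^2$. By (3.8) and the choice of $v$, for all $t\in[0,T]$, including the atom at $T$,
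$$\frac{d\Lambda}{dw}(t)=3LT'(1-\lambda(t)),\qquad\Big(\frac{d\Lambda}{dw}(t)\Big)^2=\int_0^t\gamma_s^2\,ds,\qquad\gamma_s^2=\frac{3L^2T'}{\lambda(s)}.$$
The kernel $a(t,s)=\gamma_s\big/\frac{d\Lambda}{dw}(t)$ attains the Cauchy–Schwarz bound $\kappa\le\int(d\Lambda/dw)^2dw$, exactly as in (3.6). It has $\beta_s=\gamma_s\lambda(s)^2\propto\lambda(s)^{3/2}$. The integral form of (3.7) gives optimality and uniqueness. ∎

**Proof of Proposition 5.** Fix $k\ge2$ and disjoint intervals $I_1,\dots,I_k$ of length $\ell$. Take $U=\{\pm1\}$, $X_0=0$, no running reward, and
$$dX^i_s=\mathbf 1_{I_i}(s)\Big(\sum_u(2+u)\pi_s(u)\Big)^{1/2}dW_s,\qquad y_i=\cos(X_T^i/\sqrt\ell)-e^{-1}.$$
Up to a constant, the optimal value for the terminal reward $\sum_ih_iy_i$ is $\sum_i\mathcal V_i(h_i)$. Rescaling $I_i$ to $[0,1]$ gives $\mathcal V_i(h)=\ell\,v(0,0)$, where
$$v_s+v_{xx}+\lambda\ln\cosh\frac{v_{xx}}{2\lambda}=0,\qquad v(1,x)=\frac h\ell\,(\cos x-e^{-1}).$$
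The linearization at $h=0$ is the heat equation. The implicit function theorem in periodic parabolic Hölder spaces therefore gives a classical solution that is smooth in $h$ near $0$. Differentiating twice, with $B$ a standard Brownian motion,
$$\mathcal V_i'(0)=0,\qquad\mathcal V_i''(0)=\frac1\ell\,\mathbb E\int_0^1\frac{e^{2(s-1)}\cos^2(\sqrt2B_s)}{4\lambda}\,ds\ge\frac c\ell.$$

Let $m$ be the population mean of $y$. Use the terminal reward $\sum_ih_iy_i$ with $h_i=(\mathcal V_i')^{-1}(\Phi_i(m))$. For $\rho$ small, this is $O(\ell)$-Lipschitz in $m$. So (A1) and (A2) hold once $\ell$ is small.

If $\pi$ is an $\varepsilon$-NE, testing it against the reward with $h_i$ replaced by $h_i\pm\sqrt\varepsilon$ gives
$$\mathcal V_i(h_i\pm\sqrt\varepsilon)\ge\mathcal V_i(h_i)\pm\sqrt\varepsilon\,m_i-\varepsilon.$$
Hence $m_i=\Phi_i(m)+O(\sqrt\varepsilon)$. By (3.4) and Lemma B, $\mathsf e(\lambda)\ge(k-1)/2$ for every $k$. ∎
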